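# CONVERGENT NADLER SELECTIONS FOR CONVEX-VALUED GENERALIZED NONLINEAR MIXED QUASIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The predictor-corrector algorithm of Zhao, Xia, Liu and Kang picks points $u_n$ from sets $K_n=T(x_n)$ under Nadler's rule $\|u_{n+1}-u_n\|\le D(K_n,K_{n+1})$, where $D$ is the Hausdorff metric. We ask whether a convergent sequence can obey this rule. For bounded closed convex sets $K_n\to K$ in a Hilbert space, we prove that every point of $K$ is the limit of such a sequence. A convergent sequence also exists from every starting point at which the rule admits more than one sequence. In finite dimension, one exists from every starting point, for all compact convex $K_n\to K$, if and only if the space has dimension at most two, $K$ is a point, or $K$ has nonempty interior. The same method shows that an $L$-Lipschitz mapping of a real variable, whose bounded closed convex values all meet a ball, has an $L$-Lipschitz selection in the ball of twice the radius. Our selections depend on the whole family of sets. We show that the published convergence theorem for the algorithm is false as stated, and we correct it for convex-valued mappings.

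**AMS Subject Classification:** 47J20, 49J40, 49J53, 54C65

**Key Words:** mixed quasivariational inequality, predictor-corrector method, Nadler selection, Hausdorff metric, Lipschitz selection

## 1. Introduction

A solution of a set-valued variational inequality consists of a point together with elements of the operator values at that point, and an iterative method has to approximate all of them. Following Ding [4], Zhao, Xia, Liu and Kang [11] proposed a predictor-corrector method in which the elements $u_n\in K_n=T(x_n)$ obey the rule of Nadler [9],
$$\|u_{n+1}-u_n\|\le D(K_n,K_{n+1}).$$
Their Theorem 3.1 asserts that $\{x_n\}$ and $\{u_n\}$ both converge. For $\{u_n\}$, the proof uses only that a subsequence converges and that the steps tend to zero, which is not enough. Under their hypotheses the sets $K_n$ converge and do not depend on the choice of the $u_n$. It is therefore natural to ask whether the choices can at least be made so that $\{u_n\}$ converges. We have not found this question in the literature.

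The known results are of two kinds. Those of the first kind keep the constant $1$ in the rule but restrict the sets. Convergence is immediate if $\sum D(K_n,K_{n+1})<\infty$, and the selection theorems of Hermes [5], Belov and Chistyakov [2], Chistyakov [3], and İlter, Duru and Koca [6] concern such situations of bounded variation. For convex sets, successive projection is Moreau's catching-up algorithm [8], which converges when the limit set has an interior point, see [7]. Results of the second kind control the position of the selection but lose the constant. The Steiner point has a Lipschitz constant of the order of the square root of the dimension, and it has no Lipschitz analogue in infinite dimension [10]. Intersecting the sets with a ball also enlarges the constant [1, Section 9.4].

We show that for bounded closed convex sets in any Hilbert space, one can keep the constant $1$ and control the position as well. Theorem 3.1 confines a selection to a ball, and Theorem 3.2 makes it converge to any given point of the Hausdorff limit. Neither needs summability or interior points. Theorem 3.3 determines, in finite dimension, the limit sets for which the starting point can always be prescribed. Theorem 3.4 is the resulting correction of [11, Theorem 3.1] for convex-valued mappings. Example 3.1 shows that neither convexity nor the restriction on the starting point can be dropped.

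## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $C(H)$ is the family of its nonempty compact subsets, and $\mathcal K(H)$ is the family of its nonempty bounded closed convex subsets. Convergence of sets refers to $D$. We write $d(x,K)$ for the distance to $K$, $P_K$ for the metric projection, $\operatorname{ri}K$ for the relative interior, and $\Delta u_n=u_{n+1}-u_n$.

Let $T,A:H\to C(H)$, $N:H\times H\to H$, $g:H\to H$ and $\varphi:H\times H\to\mathbb R$. The problem of [11] is to find $x\in H$, $u\in T(x)$ and $v\in A(x)$ with
$$\langle N(u,v),g(y)-g(x)\rangle+\varphi(g(y),g(x))-\varphi(g(x),g(x))\ge0,\quad\forall y\in H.\tag{2.1}$$
A step of size $\tau$ from $x$ picks $u\in T(x)$, $v\in A(x)$ and returns a point $w$ with
$$\langle\tau N(u,v)+g(w)-g(x),g(y)-g(w)\rangle+\tau\varphi(g(y),g(w))-\tau\varphi(g(w),g(w))\ge0,\quad\forall y\in H.\tag{2.2}$$
The algorithm of [11] makes three steps $x_n\to y_n\to z_n\to x_{n+1}$, of sizes $\mu,\beta,\rho$. The elements $u_n\in T(x_n)$ and $v_n\in A(x_n)$ must satisfy
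$$\|\Delta u_n\|\le D(T(x_n),T(x_{n+1})),\qquad\|\Delta v_n\|\le D(A(x_n),A(x_{n+1})),\tag{2.3}$$
and the same rule governs the elements picked at $y_n$ and at $z_n$.

**Definition 2.1.** (See [11].) $N$ is *$g$-partially relaxed strongly monotone* in the first argument with respect to $T$, with constant $\alpha>0$, if
$$\langle N(u,w)-N(u',w),g(z)-g(y)\rangle\ge-\alpha\|g(x)-g(z)\|^2$$
for all $x,y,z,w\in H$, $u\in T(x)$, $u'\in T(y)$. The property in the second argument, with respect to $A$ and with constant $\gamma$, is analogous. The bifunction $\varphi$ is *skew-symmetric* if $\varphi(x,x)-\varphi(x,y)-\varphi(y,x)+\varphi(y,y)\ge0$ for all $x,y$.

We denote by **(H)** the following hypotheses.

- $H$ is finite dimensional, $T$ and $A$ are $D$-continuous, $N,g,\varphi$ are continuous, and $g$ is bijective.
- The three properties of Definition 2.1 hold, and $0<\mu,\beta,\rho<1/(2(\alpha+\gamma))$.
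- Problem (2.1) and the auxiliary problems (2.2) have solutions.

These are the hypotheses of [11, Theorem 3.1], where the solvability of (2.2) is tacit.

**Definition 2.2.** Let $K_0,K_1,\dots$ be a finite or infinite sequence of nonempty bounded closed sets, and let $\delta_n\ge D(K_n,K_{n+1})$ be given bounds.

(1) A *Nadler selection* is a sequence $u_n\in K_n$ with $\|\Delta u_n\|\le\delta_n$ for all $n$.

(2) If all $K_n\in\mathcal K(H)$, a point $a\in K_0$ is *locked* if the sequence $a_0=a$, $a_{n+1}=P_{K_{n+1}}a_n$ satisfies $\|\Delta a_n\|=\delta_n$ for all $n$.

For sets in $\mathcal K(H)$ we use three simple facts. Successive projections extend any point of $K_m$, or any Nadler selection of a tail, to a Nadler selection of the whole sequence. A termwise weak limit of Nadler selections is a Nadler selection. If $a$ is locked, then $\{a_n\}$ is the only Nadler selection starting at $a$.

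## 3. Main Results

Our selections come from an auxiliary minimization problem whose weights are fitted to the bounds $\delta_n$.

Let $K_0,\dots,K_m\in\mathcal K(H)$ lie in the ball of radius $R$ about $0$. Fix $a\in K_0$, $\theta\in(0,1]$ and $\lambda\in(0,1)$, and put $C=(1-\theta)a+\theta K_0\subset K_0$. For $q=(q_0,\dots,q_{m-1})\in[0,\lambda]^m$, consider the problem
$$\text{minimize }\ Q_q(u)=\|u_0\|^2+\sum_{n=0}^{m-1}\frac{\|u_{n+1}-q_nu_n\|^2}{1-q_n^2}\ \text{ over }\ C\times K_1\times\dots\times K_m.\tag{3.1}$$
The matrix $S_q$ of this form is the familiar inverse covariance matrix of a Gauss–Markov sequence. It is positive definite and continuous in $q$, so (3.1) has a unique solution $u(q)$. Adding the optimality conditions for $q$ and $q'$ gives $\|u(q)-u(q')\|\le\mathrm{const}\cdot\|S_q-S_{q'}\|$. By Brouwer's theorem, the map
$$q\mapsto\big(P_{[0,\lambda]}(q_n+\|\Delta u_n(q)\|-\delta_n)\big)_{0\le n<m}$$
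has a fixed point $q$. For this $q$ and $u=u(q)$,
$$q_n>0\ \Rightarrow\ \|\Delta u_n\|\ge\delta_n,\qquad\quad q_n<\lambda\ \Rightarrow\ \|\Delta u_n\|\le\delta_n.\tag{3.2}$$

**Lemma 3.1.** *Let $(u,q)$ be as above. Put $\varepsilon_n=d(0,K_n)$, $M_k=\max_{k\le n\le m}\|u_n\|$ and $\Lambda=R^2/\theta$, and let $0\le k\le l\le m$.*

(1) *For $n<m$, $\ \|\Delta u_n\|^2\le\delta_n^2+2\Lambda(1-\lambda^2)/\lambda$.*

(2) *If $\theta=1$, then $M_0\le2\max_n\varepsilon_n$.*

(3) $M_l^2\le R\max_{n\ge l}\varepsilon_n+\Lambda\prod_{k\le n<l}q_n+\frac12M_k^2$.

(4) *If $s=\sum_{k\le n<l}(1-q_n)\le\frac12$, then every Nadler selection $\{b_n\}$ of $K_0,\dots,K_m$ satisfies*
$$\sum_{k\le n<l}\|\Delta b_n-\Delta u_n\|\le5\sqrt{\Lambda s}.$$

*Proof.* We split each $u_n$ into a part controlled by the earlier sets and a part controlled by the later ones. Put $f_0=u_0$, $p_m=u_m$ and, for $n<m$,
$$p_n=\frac{u_n-q_nu_{n+1}}{1-q_n^2},\qquad f_{n+1}=\frac{u_{n+1}-q_nu_n}{1-q_n^2}.$$
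Terms containing $q_{-1}$ or $q_m$ are read as zero. Then
$$u_n=p_n+q_nf_{n+1}=f_n+q_{n-1}p_{n-1},\tag{3.3}$$
and half the gradient of $Q_q$ with respect to $u_n$ is
$$\xi_n=f_n-q_nf_{n+1}=p_n-q_{n-1}p_{n-1}.\tag{3.4}$$
The functional $\sigma_n(y)=\sup_{x\in K_n}\langle y,u_n-x\rangle$ is nonnegative and sublinear. Optimality in (3.1) gives $\sigma_n(\xi_n)=0$ for $n\ge1$.

Let $x\in K_n$ and $x'\in K_{n+1}$ satisfy $\|x'-x\|\le\delta_n$, and put $w=x'-x-\Delta u_n$. Since $(1-q_n^2)p_n=(1-q_n)u_{n+1}-\Delta u_n$, we have
$$2(1-q_n^2)\langle p_n,w\rangle=\|w+(1-q_n)u_{n+1}\|^2-(1-q_n)^2\|u_{n+1}\|^2+\|\Delta u_n\|^2-\|x'-x\|^2.$$
Using $u_{n+1}-x'=u_n-x-w$ and $q_n/(1+q_n)\le\frac12$, we obtain
$$\begin{aligned}&q_n\langle p_n,u_{n+1}-x'\rangle+\frac{q_n}{2(1-q_n^2)}\Big(\|w+(1-q_n)u_{n+1}\|^2+\|\Delta u_n\|^2-\delta_n^2\Big)\\&\qquad\le q_n\langle p_n,u_n-x\rangle+\tfrac14(1-q_n)\|u_{n+1}\|^2.\end{aligned}\tag{3.5}$$
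By (3.2), $q_n(\|\Delta u_n\|^2-\delta_n^2)\ge0$. Every $x'\in K_{n+1}$ is within $\delta_n$ of some $x\in K_n$, so (3.5) gives
$$q_n\sigma_{n+1}(p_n)\le q_n\sigma_n(p_n)+\tfrac14(1-q_n)\|u_{n+1}\|^2.$$
The same computation with the roles of $n$ and $n+1$ exchanged gives
$$q_n\sigma_n(f_{n+1})\le q_n\sigma_{n+1}(f_{n+1})+\tfrac14(1-q_n)\|u_n\|^2.$$
Put $\pi_n=\sigma_n(p_n)$ and $\eta_n=q_n\sigma_n(f_{n+1})$, so that $\eta_m=0$. By (3.4) and sublinearity, $\pi_{n+1}\le q_n\sigma_{n+1}(p_n)$ and $\sigma_{n+1}(f_{n+1})\le\eta_{n+1}$. Hence
$$\pi_{n+1}\le q_n\pi_n+\tfrac14(1-q_n)\|u_{n+1}\|^2,\qquad\eta_n\le q_n\eta_{n+1}+\tfrac14(1-q_n)\|u_n\|^2.\tag{3.6}$$
Backward induction gives $\eta_n\le\frac14M_n^2$.

Next we bound $\pi_0$. We have $p_0=\xi_0=u_0-q_0f_1$. For $x\in K_0$, test the optimality condition at $(1-\theta)a+\theta x\in C$. Since $\langle u_0,a-u_0\rangle\le\frac14\|a\|^2$,
$$\theta\langle p_0,u_0-x\rangle\le(1-\theta)\langle p_0,a-u_0\rangle\le(1-\theta)\big(\tfrac14R^2+\eta_0\big)\le\tfrac12(1-\theta)R^2.$$
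Thus $\pi_0\le\Lambda$, and $\pi_0=0$ if $\theta=1$. By (3.6), $\pi_n\le\Lambda$ for all $n$.

Assertion (1) follows from (3.2) if $q_n<\lambda$. If $q_n=\lambda$, take $x'=u_{n+1}$ and $x=P_{K_n}x'$ in (3.5), whose right side is at most $\Lambda$.

For $n\ge k$, (3.3) and (3.6) give
$$\|u_n\|^2-\varepsilon_n\|u_n\|\le\sigma_n(u_n)\le\pi_n+\eta_n\le\pi_k\prod_{k\le j<n}q_j+\tfrac12M_k^2.$$
Maximizing over $n\ge l$ gives (3). For (2), take $k=0$ and an index $n$ with $\|u_n\|=M_0$. Then $M_0^2-\varepsilon_nM_0\le\frac12M_0^2$.

To prove (4), put $\psi_n=\langle p_n,u_n-b_n\rangle$ and $\omega_n=\Delta b_n-\Delta u_n+(1-q_n)u_{n+1}$. Then $\psi_n\le\Lambda$, and by (3.3),
$$\psi_n\ge\langle u_n,u_n-b_n\rangle-\eta_n\ge-\tfrac12R^2\ge-\tfrac12\Lambda.$$
By (3.4), $\psi_{n+1}\le q_n\langle p_n,u_{n+1}-b_{n+1}\rangle$. For $k\le n<l$ we have $q_n\ge\frac12$, so (3.5) with $x=b_n$, $x'=b_{n+1}$ gives
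$$\frac{\|\omega_n\|^2}{6(1-q_n)}\le\psi_n-\psi_{n+1}+(1-q_n)\Lambda.$$
The right sides add up to at most $2\Lambda$. By the Cauchy–Schwarz inequality, $\sum_{k\le n<l}\|\omega_n\|\le\sqrt{12\Lambda s}$. The sum in (4) is therefore at most $\sqrt{12\Lambda s}+Rs\le5\sqrt{\Lambda s}$. □

**Theorem 3.1.** *Let $J\subset\mathbb R$, and let $F:J\to\mathcal K(H)$ satisfy $D(F(s),F(t))\le L|s-t|$. Suppose that $c\in H$ and $d(c,F(t))\le\varepsilon$ for all $t\in J$. Then $F$ has an $L$-Lipschitz selection $u$ with*
$$\|u(t)-c\|\le2\varepsilon,\quad\forall t\in J.$$
*In particular, a sequence $K_n\in\mathcal K(H)$ with $d(c,K_n)\le\varepsilon$ for all $n$ has a Nadler selection with $\|u_n-c\|\le2\varepsilon$ for all $n$.*

*Proof.* Assume $c=0$. For a finite sequence of sets, apply Lemma 3.1(1) and (2) with $\theta=1$, let $\lambda\to1$, and take a weak cluster point. This gives a Nadler selection in the closed ball $U$ of radius $2\varepsilon$.

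The product $\prod_{t\in J}(F(t)\cap U)$ is compact for the product of the weak topologies, and each condition $\|u(s)-u(t)\|\le L|s-t|$ defines a closed subset. Finitely many of these conditions involve only finitely many points $t_0<\dots<t_m$. They can be met by the finite case with $\delta_n=L(t_{n+1}-t_n)$. By compactness, all of them can be met.

For the last assertion, take $t_n=\sum_{j<n}\delta_j$, $F(t_n)=K_n$ and $L=1$. □

**Remark 3.1.** Selections with the same Lipschitz constant go back to [5] and [8]. What Theorem 3.1 adds is the bound $2\varepsilon$, which is independent of $J$, $L$, the dimension and the size of the values. The factor $2$ cannot be replaced by $1$. Indeed, the segments $\{1\}\times[0,2]$ and $[0,2]\times\{1\}$ are at Hausdorff distance $1$, but they meet the unit disc only in two points that are $\sqrt2$ apart. We have not determined the best factor.

**Theorem 3.2.** *Let $K_n\to K$ in $\mathcal K(H)$, and let $\delta_n\ge D(K_n,K_{n+1})$.*

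(1) *Every point of $K$ is the strong limit of a Nadler selection.*

(2) *At least one of the following holds: every Nadler selection converges strongly; or, for every $a\in K_0$ that is not locked and every $c\in K$, some Nadler selection starts at $a$ and converges strongly to $c$.*

*In particular, a convergent Nadler selection starts at every point that is not locked.*

*Proof.* Put
$$V_k=\sup\sum_{n\ge k}\|\Delta b_n-\Delta b_n'\|\in[0,\infty],$$
the supremum being over all pairs of Nadler selections. Fix $c\in K$ and translate so that $c=0$, which does not change $V_k$. The sets lie in a ball of some radius $R$, and $\bar\varepsilon_k=\sup_{n\ge k}d(0,K_n)\to0$.

*Case 1: $V_k\to0$.* By Theorem 3.1, some Nadler selection $b'$ has $\|b_n'\|\le2\bar\varepsilon_k$ for $n\ge k$. Comparing with $b'$, we see that every Nadler selection $b$ satisfies
$$\|b_n-b_k\|\le4\bar\varepsilon_k+V_k,\quad n\ge k.$$
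So every Nadler selection converges.

Let $b^m$ be a Nadler selection with $b^m_m=P_{K_m}0$. Then $\|b_k^m\|\le\bar\varepsilon_m+4\bar\varepsilon_k+V_k$ for $k\le m$. A termwise weak limit $b$ of a subsequence is a Nadler selection with $\|b_k\|\le4\bar\varepsilon_k+V_k\to0$. This proves both assertions in Case 1.

*Case 2: $V_k\not\to0$.* We claim that for all $a\in K_0$ and $\theta\in(0,1]$, some Nadler selection starts in $C=(1-\theta)a+\theta K_0$ and tends to $0$.

Let $u^m,q^m,M^m_k$ be the objects of Lemma 3.1 for $K_0,\dots,K_m$ and $\lambda=m/(m+1)$. The constant $\Lambda$ does not depend on $m$. Along a diagonal subsequence we have, for every $n$,
$$u_n^m\rightharpoonup u_n,\qquad q_n^m\to q_n\in[0,1],\qquad M_n^m\to M_n.$$
By Lemma 3.1(1), $\{u_n\}$ is a Nadler selection. Moreover $u_0\in C$ and $\|u_n\|\le M_n$.

Suppose that $\sum(1-q_n)<\infty$, and put $s_k=\sum_{n\ge k}(1-q_n)$. Fix $k$ with $s_k<\frac12$, and fix $l>k$. For large $m$, Lemma 3.1(4) compares any two Nadler selections with $u^m$ on $k\le n<l$. Letting $m\to\infty$ and then $l\to\infty$ gives $V_k\le10\sqrt{\Lambda s_k}$. This tends to $0$, a contradiction.

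Hence $\prod_{n\ge k}q_n=0$ for every $k$. By Lemma 3.1(3),
$$M_l^2\le R\bar\varepsilon_l+\Lambda\prod_{k\le n<l}q_n+\tfrac12M_k^2.$$
The sequence $\{M_n\}$ is nonincreasing, with a limit $M$. Letting $l\to\infty$ and then $k\to\infty$ gives $M^2\le\frac12M^2$. So $u_n\to0$, which proves the claim and assertion (1).

Finally, suppose that $a$ is not locked, and choose $k$ with $\|\Delta a_k\|<\delta_k$. For small $\theta$, the whole set $(1-\theta)a_{k+1}+\theta K_{k+1}$ lies within $\delta_k$ of $a_k$. The tail $K_{k+1},K_{k+2},\dots$ is also in Case 2, since its Nadler selections extend backwards. Apply the claim to this tail, and put $a_0,\dots,a_k$ in front of the resulting selection. □

**Remark 3.2.** If $\delta_n>D(K_n,K_{n+1})$ for a single $n$, then no point is locked. Thus, in the setting of Theorem 3.2, the common relaxed rule $\delta_n=(1+\frac1{n+1})D(K_n,K_{n+1})$ admits a convergent selection from every starting point. For the exact rule, the answer depends on the dimension.

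**Theorem 3.3.** *Let $H$ be finite dimensional, let $K\in\mathcal K(H)$, and use the bounds $\delta_n=D(K_n,K_{n+1})$.*

(1) *If $K_n\to K$ in $\mathcal K(H)$, then a convergent Nadler selection starts at every $a\in\operatorname{ri}K_0$.*

(2) *The following are equivalent:*

(a) *for every sequence $K_n\to K$ in $\mathcal K(H)$, a convergent Nadler selection starts at every $a\in K_0$;*

(b) *$\dim H\le2$, or $K$ is a point, or $K$ has nonempty interior.*

*Proof.* For (1) and for (b)$\Rightarrow$(a), Theorem 3.2 allows us to assume that $a$ is locked. We show that $\{a_n\}$ converges. Put $h_n=\Delta a_n$, so that $\|h_n\|=\delta_n$. Then
$$\langle h_n,x'-a_{n+1}\rangle\ge0\ \ (x'\in K_{n+1}),\qquad\langle h_n,x-a_n\rangle\ge0\ \ (x\in K_n).\tag{3.7}$$
The first inequality characterizes the projection. For the second, take $x'\in K_{n+1}$ with $\|x'-x\|\le\delta_n$ and write
$$\langle h_n,x-a_n\rangle=\langle h_n,x'-a_{n+1}\rangle+\big(\delta_n^2-\langle h_n,x'-x\rangle\big).\tag{3.8}$$
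Both terms on the right are nonnegative.

Suppose that $a_n\in\operatorname{ri}K_n$ for some $n$. Then the left side of (3.8) vanishes on $K_n$. So $x'-x=h_n$ whenever $x\in K_n$, $x'\in K_{n+1}$ and $\|x'-x\|\le\delta_n$. It follows that $K_{n+1}=K_n+h_n$ and $a_{n+1}\in\operatorname{ri}K_{n+1}$. By induction, $K_l=K_k+(a_l-a_k)$ for $l\ge k\ge n$. Hence $\|a_l-a_k\|=D(K_k,K_l)$, and $\{a_n\}$ converges. In particular, (1) holds.

(b)$\Rightarrow$(a). The case of a point is trivial. If $K$ has an interior point, we use the classical ball estimate. Some ball with center $c$ and radius $r>0$ lies in $K_n$ for all large $n$, and (3.7) gives
$$r\|h_n\|\le\langle h_n,c-a_{n+1}\rangle\le\tfrac12\big(\|a_n-c\|^2-\|a_{n+1}-c\|^2\big).$$
So $\sum\|h_n\|<\infty$.

There remains the case $K=[0,\ell]\times\{0\}\subset\mathbb R^2$. Write $a_n=(s_n,t_n)$, so that $t_n\to0$, and suppose that $\{s_n\}$ diverges. Since $h_n\to0$, there are $\kappa>0$ and arbitrarily late blocks $k\le n\le l$ on which $s_n\in[2\kappa,\ell-2\kappa]$ and for which $|s_l-s_k|\ge\kappa$. Fix $0<\varepsilon<\kappa/2$, and take such a block on which $D(K_n,K)\le\varepsilon$.

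For $n$ in the block, $K_n$ contains points $x^-$ and $x^+$ within $\varepsilon$ of the left and right ends of $K$. The first coordinates of $x^--a_n$ and $x^+-a_n$ are at most $-\kappa$ and at least $\kappa$, respectively. Their second coordinates have modulus at most $2\varepsilon$. Therefore, for $h=(h',h'')$,
$$\langle h,x-a_n\rangle\ge0\ \text{ on }K_n\quad\Rightarrow\quad\kappa|h'|\le2\varepsilon|h''|.\tag{3.9}$$
If the second coordinates of $h_k,\dots,h_{l-1}$ never changed sign, (3.7) and (3.9) would give $|s_l-s_k|\le(2\varepsilon/\kappa)|t_l-t_k|\le4\varepsilon^2/\kappa<\kappa$. So two successive nonzero steps $h_i,h_j$, $i<j$, have second coordinates of opposite signs.

Zero steps change neither the set nor the point. By (3.7), both $h_i$ and $h_j$ therefore satisfy the hypothesis of (3.9) at $n=j$. Rescale them by positive factors to $(b,1)$ and $(b',-1)$, in some order. Applying (3.9) to their sum gives $b+b'=0$. Thus $K_j$ lies on a line, on which $a_j$ is strictly between $x^-$ and $x^+$. So $a_j\in\operatorname{ri}K_j$ and $\{a_n\}$ converges, a contradiction.

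(a)$\Rightarrow$(b). Suppose that (b) fails. After a translation, $H=E\times\mathbb R$ with $\dim E\ge2$, and $K\subset E$ has more than one point. For triples $(w_n,s_n,t_n)\in E\times\mathbb R\times\mathbb R$, put
$$a_n=(w_n,s_n),\qquad K_n=\operatorname{conv}\big((K\times\{t_n\})\cup\{a_n\}\big).$$
Suppose that every step satisfies
$$|\Delta t_n|\le|\Delta s_n|,\qquad\langle\Delta w_n,y-w_{n+1}\rangle+\Delta s_n\,(t_{n+1}-s_{n+1})\ge0,\quad\forall y\in K.\tag{3.10}$$
The first condition gives $D(K_n,K_{n+1})\le\|\Delta a_n\|$, and the second gives $a_{n+1}=P_{K_{n+1}}a_n$. So $a_0$ is locked. It suffices to arrange (3.10) with $K_n\to K$ and $\{a_n\}$ divergent.

Let $0<r\le\varepsilon\le1$, and choose $\zeta>0$ with
$$\zeta\le r/2,\qquad\zeta(1+2/r)(1+\operatorname{diam}K)\le\varepsilon.$$
Let $w,w^*\in E$ have distances to $K$ in $[r,\varepsilon]$, with $\|w^*-w\|\le\zeta^2$. Let $\nu$ be the unit vector from $w$ towards $P_Kw$, so that $\langle\nu,y-w\rangle\ge r$ on $K$. Put $\ell=2\zeta^2/r\le r/2$, and consider the cycle
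$$(w,0,0)\to(w+\ell\nu,-\zeta,0)\to(w^*,\varepsilon-\zeta,\varepsilon)\to(w^*,\varepsilon,\varepsilon)\to(w^*,0,0).$$
All four steps satisfy the first condition in (3.10). The expression in the second condition is

- at least $\ell(r-\ell)-\zeta^2\ge0$ in the first step;
- at least $\varepsilon\zeta-\zeta^2(1+2/r)(1+\operatorname{diam}K)\ge0$ in the second step;
- zero in the last two steps.

All sets in the cycle are within $2\varepsilon$ of $K$.

The set $W_\varepsilon=\{w\in E:0<d(w,K)\le\varepsilon\}$ is path connected. Indeed, each of its points is joined along a normal ray to the boundary of the convex body $\{w\in E:d(w,K)\le\varepsilon\}$, and $\dim E\ge2$. A path in $W_\varepsilon$ stays at some distance $r>0$ from $K$. Hence finitely many cycles lead from any point of $W_\varepsilon$ to any other.

Take two distinct points on the boundary of $K$ in $E$. Choose $w^j\in E\setminus K$ within $1/j$ of the first for odd $j$, and within $1/j$ of the second for even $j$. Join $w^j$ to $w^{j+1}$ by cycles with $\varepsilon=1/j$. Then $K_n\to K$, while $\{a_n\}$ has two distinct cluster points. □

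We now return to the algorithm. The convergence of $\{x_n\}$ in the next lemma is due to [11].

**Lemma 3.2.** *Under* (H), *the sequences $\{x_n\},\{y_n\},\{z_n\}$ do not depend on the elements picked from the values of $T$ and $A$. They converge to a point $\bar x$, and $(\bar x,\bar u,\bar v)$ solves* (2.1) *for all $\bar u\in T(\bar x)$, $\bar v\in A(\bar x)$.*

*Proof.* Take $y=x$ in Definition 2.1. Since $g$ is onto, $\langle N(u,w)-N(u',w),h\rangle\ge-\alpha\|h\|^2$ for all $h\in H$ and $u,u'\in T(x)$. Letting $h\to0$ along rays gives $N(u,w)=N(u',w)$. The second argument is treated in the same way. So $N$ takes a single value $B(x)$ on $T(x)\times A(x)$, and $B$ is continuous because $T$, $A$ and $N$ are.

If $w$ and $w'$ both solve (2.2), adding the two inequalities and using skew-symmetry gives $\|g(w)-g(w')\|^2\le0$. This proves the first assertion.

By [11, (3.15)–(3.17)], every step $x\to w$ of size $\tau$ and every solution point $x^*$ of (2.1) satisfy
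$$\|g(w)-g(x^*)\|^2\le\|g(x)-g(x^*)\|^2-(1-2\tau(\alpha+\gamma))\|g(w)-g(x)\|^2.$$
By invariance of domain, $g$ is a homeomorphism. So $\{x_n\}$ has a cluster point $\bar x$, and the quantities $\|g(w)-g(x)\|$ tend to zero along the iteration. Passing to the limit in (2.2) shows that (2.1) holds at $\bar x$ with $N(u,v)=B(\bar x)$. Taking $x^*=\bar x$ gives convergence of all three sequences. □

**Theorem 3.4.** *Assume* (H), *and let $T$ and $A$ have convex values. Let $x_0\in H$, and let $\bar x$ be as in Lemma 3.2.*

(1) *For all $\bar u\in T(\bar x)$ and $\bar v\in A(\bar x)$, there are sequences $\{u_n\},\{v_n\}$ obeying* (2.3), *with suitable $u_0,v_0$, such that $(x_n,u_n,v_n)$ converges to the solution $(\bar x,\bar u,\bar v)$ of* (2.1).

(2) *Let $u_0\in T(x_0)$ be prescribed. Then $\{u_n\}$ can be chosen to obey* (2.3) *and converge to a point of $T(\bar x)$ in each of the following cases:*

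- *the rule* (2.3) *admits at least two sequences starting at $u_0$;*
- *$u_0\in\operatorname{ri}T(x_0)$;*
- *$\dim H\le2$, or $T(\bar x)$ is a point, or $T(\bar x)$ has nonempty interior.*

*The corresponding statement holds for $v_0$ and $A$.*

*Proof.* By Lemma 3.2, the sets $T(x_n)$ and $A(x_n)$ are determined by $x_0$ and converge to $T(\bar x)$ and $A(\bar x)$. A point at which two different Nadler selections start is not locked. Apply Theorems 3.2 and 3.3. □

**Example 3.1.** Let $g$ be the identity, $\varphi=0$, $N(u,v)=v$ and $A(x)=\{x\}$. Since $\langle x-y,z-y\rangle\ge-\frac14\|x-z\|^2$, we may take $\alpha=\gamma=\frac14$ and $\mu=\beta=\rho=\frac12$. Then $x_n=8^{-n}x_0$. Take $\|x_0\|=1$.

Let $F:[0,\infty)\to C(H)$ be continuous, with $F(t)\to K\in C(H)$ as $t\to\infty$. Put $T(0)=K$ and $T(x)=F(\max\{0,-\log_8\|x\|\})$ for $x\ne0$. If $H$ is finite dimensional, then (H) holds and $T(x_n)=F(n)$.

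(a) In $\mathbb R^3$, let $K$ be a segment, take the sets $K_n$ from the proof of (a)$\Rightarrow$(b) in Theorem 3.3, and put $F(n+t)=(1-t)K_n+tK_{n+1}$ for $0\le t\le1$. Then $T$ has convex values, and the only sequence obeying (2.3) with $u_0=a_0$ diverges.

(b) In $\mathbb R^2=\mathbb C$, let $U_m$ be the set of $m$-th roots of unity. For $m=2,4,8,\dots$ in turn, list the sets $e^{i\pi k/(2m)}U_m$, $0\le k\le4m$, and let $F(n)$ be the $n$-th set of the list. Interpolate by rotation within each block, and by $U_m\cup e^{i\pi t/m}U_m$, $0\le t\le1$, between blocks. The limit $K$ is the unit circle. Within a block, (2.3) forces $u_{n+1}=e^{i\pi/(2m)}u_n$, so $u_n$ makes a full turn. Hence no sequence obeying (2.3) converges, whatever its starting point.

**Remark 3.3.** Example 3.1 shows that the assertion of [11, Theorem 3.1] about $\{u_n\}$ is false, even if it is read as asserting only that some admissible sequence converges. Theorem 3.4 replaces it for convex-valued mappings. It is an existence theorem: the selections are constructed from the whole sequence $\{x_n\}$, which Lemma 3.2 permits. We have not settled whether they can always be found by a rule that uses only the sets met so far.
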